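\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bom}{\boldsymbol{\omega}}

\begin{document}
\title{Multi-User Linearly Separable Computing with Arbitrary Encoders: A Sharp Asymptotic Rate over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

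\begin{abstract}
We study a distributed computing system in which $L$ users request linear combinations of $K$ subfunction outputs, while each server computes at most $M$ subfunctions and reaches at most $\Delta$ users. The rate is the number of messages sent, each as long as one output. Over large fields, scalar linear schemes are known to need rate $LK/(\Delta+M-1)$ in the worst case. We remove the linearity assumption. If $\Delta^2\mid L$, $M^2\mid K$, and the finite field is sufficiently large, we prove that the optimal rate lies between $2LK/(\Delta M+\Delta+M-1)$ and $2LK/(\Delta M)$. This determines the rate, including its leading constant, as $\Delta$ and $M$ grow. The scheme is built from anticommuting matrices. Its network does not depend on the demands, and it works even when every output is one symbol of a prime field. The converse holds for arbitrary encoders and decoders and for outputs of any length. The field size our scheme requires is doubly exponential in a power of $\Delta M$. For prime fields and $K$ polynomially large in $M$, symbols of polynomially many bits in $\Delta M$ suffice to come within a factor $O((\Delta M)^{\epsilon})$ of the limit. For $K=L$ and large fields, we determine the rate within a logarithmic factor for all $\Delta,M\ge2$.
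\end{abstract}

\section{Introduction}
Many distributed tasks end in a linear aggregation. Servers evaluate costly subfunctions of stored files, and each client needs its own linear combination of the results. Namboodiri, Peter, Malak and Elia~\cite{NPME2} recently studied this problem with $L$ users, $K$ subfunctions and an $L\times K$ demand matrix $\bD$. A server may compute $M$ subfunctions and may reach $\Delta$ users. The goal is to minimize the rate, which is the number of unit-size messages sent by all servers. For scalar linear encoders and decoders, they showed under divisibility conditions that the optimal worst-case rate over large fields is $LK/(\Delta+M-1)$.

Their converse counts the coefficients of a linear scheme, so it does not apply to other encoders. For those, the evident obstacle is much weaker. A server connects at most $\Delta M$ of the $LK$ user--subfunction pairs, so at least $LK/(\Delta M)$ messages are needed. Our objective is to locate the true limit between these two values. When $\Delta$, $M$ and the field are large, and $L$ and $K$ are multiples of $\Delta^2$ and $M^2$, it is asymptotically
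\[
\frac{2LK}{\Delta M}.
\]
In this regime, almost every pair must be connected by at least two servers, and connecting every pair by exactly two suffices for all demands.

\subsection{Related Works}
The closest work is~\cite{NPME2}, which builds on the single-user results of~\cite{NPME}. Khalesi and Elia treated multi-user systems with covering codes~\cite{KhE2} and with disjoint tiles~\cite{KhE}. Their tiling gives a demand-agnostic network of rate about $LK/\max(\Delta,M)$. All these schemes are scalar linear. Problems with one receiver, including coding over packets, are studied in~\cite{WSJC,XuGe,Sun}. Nonlinear codes are known to outperform linear ones on specially constructed network coding and index coding instances~\cite{DFZ,LuS}. Whether nonlinear gates help to compute linear maps in depth two was asked by Jukna and Schnitger~\cite{JuS}; see also~\cite{Ko}. A recent preprint~\cite{NLG} reports an advantage for nonlinear gates over $\F_2$. Our results on nonlinear encoders concern large alphabets.

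We borrow several tools. The anticommuting matrices are those of Jordan and Wigner~\cite{JW}, and Clifford relations are a classical source of matrix factorizations~\cite{BEH}. Our two families of servers are laid out like the two blocks of a hypergraph product code~\cite{TiZ}. That long inputs can defeat a counting bound is known for conditional disclosure of secrets~\cite{AARV}. Digit sets generated by monomials in the coefficients come from interference alignment~\cite{CaJ,MGMK}, and Sun~\cite{Sun} used them for computation over large finite fields. The scheme for smaller fields combines coded caching deliveries~\cite{MaN} of Ruzsa--Szemer\'edi type~\cite{AMS,STD}, Nisan--Wigderson designs~\cite{NiW}, and reduction modulo small integers as in~\cite{KeU}.

\subsection{Our Contributions}
\begin{itemize}
\item We achieve the rate $2\Delta M\lceil L/\Delta^2\rceil\lceil K/M^2\rceil$ over every field $\F_q$ with $q\ge q_0(\Delta,M)$, where $\log\log q_0=O((\Delta M)^3)$ (Theorem~\ref{thm:ach}). The network is demand-agnostic and each server sends one message. For a perfect square $K=L=n$ and $\Delta=M=\sqrt n$, the rate is $2n$, whereas scalar linear schemes need about $n^{3/2}/2$.
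\item We prove a converse for arbitrary encoders and decoders (Theorem~\ref{thm:conv}). For large $q$, $\Delta^2\mid L$ and $M^2\mid K$, it matches the scheme within a factor $1+1/\Delta+1/M$ (Theorem~\ref{thm:gap}). For large $\Delta$ and $M$, the same leading term bounds the number of servers even if each may send any fixed number of messages and decoding need only succeed with probability above $1/q$.
\item We extend the construction to other parameter ranges over large fields (Theorem~\ref{thm:shape}). For $K=L$ this gives the optimal rate within a factor $16\log(\Delta M)$ for all $\Delta,M\ge2$.
\item We achieve rate $c\,LK/(\Delta M)^{1-\epsilon}$ over prime fields with $\log q\ge(\Delta M)^{c}$, provided that $K\ge M^{c}$, where $c$ depends only on $\epsilon$ (Theorem~\ref{thm:poly}).
\end{itemize}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. Logarithms are to base two. The $\nu\times\nu$ identity matrix is $\bI_\nu$, and $\otimes$ is the Kronecker product. Rings have an identity and need not be commutative.

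\section{System Model}
We use the system of~\cite{NPME2} and drop its restriction on encoders and decoders. Subfunction $k\in[K]$ maps a file $W_k$ to an output $f_k\in\F_q^B$. User $\ell\in[L]$ requests
\[
F_\ell=\sum_{k\in[K]}d_{\ell,k}f_k,\qquad \bD=[d_{\ell,k}]\in\F_q^{L\times K}.
\]
Nothing is assumed about the subfunctions, so $(f_1,\dots,f_K)$ can take any value. Throughout, $M\le K$ and $\Delta\le L$.

\textit{Demand phase:} The matrix $\bD$ is announced. Encoders and decoders may depend on it.

\textit{Computing phase:} Server $n\in[N]$ computes the outputs indexed by a set $\cM_n\subseteq[K]$ and is connected to a set of users $\cU_n\subseteq[L]$, where $|\cM_n|\le M$ and $|\cU_n|\le\Delta$. We call the list of these sets the \emph{network}. Server $n$ \emph{covers} the pairs in $\cU_n\times\cM_n$.

\textit{Communication phase:} Server $n$ sends $r_n$ messages to the users in $\cU_n$. A message is an element of $\F_q^B$ and may be any function of $(f_k)_{k\in\cM_n}$. Each user applies an arbitrary function to what it receives and must obtain $F_\ell$ exactly.

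The rate is $\sum_n r_n$. The optimal rate $R^*=R^*(K,L,M,\Delta)$ is the maximum over $\bD$ of the least rate of a scheme for $\bD$. A server that sends several messages can be replaced by several servers, so $R^*$ is also the least number of servers that send one message each. The network is \emph{demand-agnostic} if neither it nor the numbers $r_n$ depend on $\bD$.

All our bounds on $R^*$ hold for every $B\ge1$. We prove the upper bounds for $B=1$, and they extend coordinate by coordinate. We prove the lower bounds for general $B$.

Let $R^*_{\rm lin}$ be the optimal rate when messages and decoders are linear combinations with coefficients in $\F_q$. By \cite[Thm.~2]{NPME2},
\begin{equation}
R^*_{\rm lin}\ge\frac{LK}{\Delta+M+\log_q\big[\binom L\Delta\binom KM/(q-1)\big]},
\label{eq:lin}
\end{equation}
and the right side tends to $LK/(\Delta+M-1)$ as $q\to\infty$.

\section{Achievability Results}
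We first give the scheme that attains the limit. We then treat other ranges of $\Delta$ and $M$, and smaller fields.

\begin{thm}\label{thm:ach}
There is a threshold $q_0(\Delta,M)$ with $\log\log q_0=O((\Delta M)^3)$ such that, for all $K$ and $L$ and every prime power $q\ge q_0$, the rate
\begin{equation}
R_{\rm ach}=2\Delta M\left\lceil\frac{L}{\Delta^2}\right\rceil\left\lceil\frac{K}{M^2}\right\rceil
\label{eq:ach}
\end{equation}
is achievable with a demand-agnostic network in which each server sends one message.
\end{thm}

The proof has two steps. We first solve the problem for vectors, with messages slightly shorter than the inputs. We then use this slack to run the vector scheme inside a single field symbol.

Call a network \emph{$\nu$-universal}, where $\nu\ge2$, if the following holds. For every ring $\cR$ and every $\bD\in\cR^{L\times K}$ there are matrices $\bA_{n,k}\in\cR^{(\nu-1)\times\nu}$, $k\in\cM_n$, and $\bC_{\ell,n}\in\cR^{\nu\times(\nu-1)}$, $\ell\in\cU_n$, such that for all $\ell$ and $k$
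\begin{equation}
\sum_{n\text{ covers }(\ell,k)}\bC_{\ell,n}\bA_{n,k}=d_{\ell,k}\bI_\nu .
\label{eq:univ}
\end{equation}
For inputs $\mathbf g_k\in\cR^\nu$, the vectors $\mathbf y_n=\sum_{k\in\cM_n}\bA_{n,k}\mathbf g_k$ then satisfy
\begin{equation}
\sum_{n:\,\ell\in\cU_n}\bC_{\ell,n}\mathbf y_n=\sum_{k}d_{\ell,k}\mathbf g_k .
\label{eq:dec}
\end{equation}

\begin{lem}\label{lem:net}
Index the users by $(\ell_1,\ell_2)\in[L_1]\times[L_2]$ and the subfunctions by $(k_1,k_2)\in[K_1]\times[K_2]$. Take one server of type~I for each $(\ell_2,k_1)$ and one of type~II for each $(\ell_1,k_2)$, with
\begin{align*}
\text{type I:}\quad&\cM=\{k_1\}\times[K_2],&\cU&=[L_1]\times\{\ell_2\},\\
\text{type II:}\quad&\cM=[K_1]\times\{k_2\},&\cU&=\{\ell_1\}\times[L_2].
\end{align*}
This network is $\nu$-universal for $\nu=2^{L_2K_2}$.
\end{lem}
\begin{proof}
Let $J=L_2K_2$ and define
\[
\bE=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
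\bZ=\begin{bmatrix}1&0\\0&-1\end{bmatrix},
\]
\[
\bQ_j=\bZ^{\otimes(j-1)}\otimes\bE\otimes\bI_2^{\otimes(J-j)},\qquad j\in[J].
\]
We have $\bE^\intercal\bE+\bE\bE^\intercal=\bZ^2=\bI_2$, and $\bZ$ anticommutes with both $\bE$ and $\bE^\intercal$. Hence
\begin{equation}
\bQ_i^\intercal\bQ_j+\bQ_j\bQ_i^\intercal=
\begin{cases}\bI_\nu,&i=j,\\ \mathbf 0,&i\ne j.\end{cases}
\label{eq:car}
\end{equation}
The first row and the last column of every $\bQ_j$ are zero.

Identify $[J]$ with $[L_2]\times[K_2]$ and put
\[
\bP_{\ell_1,k_1}=\sum_{\ell_2,k_2}d_{(\ell_1,\ell_2),(k_1,k_2)}\,\bQ_{\ell_2,k_2}^\intercal .
\]
Integer matrices commute with scalars from $\cR$, so \eqref{eq:car} gives, for $\ell=(\ell_1,\ell_2)$ and $k=(k_1,k_2)$,
\begin{equation}
\bP_{\ell_1,k_1}\bQ_{\ell_2,k_2}+\bQ_{\ell_2,k_2}\bP_{\ell_1,k_1}=d_{\ell,k}\bI_\nu .
\label{eq:key}
\end{equation}

The pair $(\ell,k)$ is covered by exactly two servers, and each supplies one term of \eqref{eq:key}. For the type~I server $n=(\ell_2,k_1)$, let $\bA_{n,k}$ be $\bQ_{\ell_2,k_2}$ without its first row, and let $\bC_{\ell,n}$ be $\bP_{\ell_1,k_1}$ without its first column. For the type~II server $n=(\ell_1,k_2)$, let $\bA_{n,k}$ be $\bP_{\ell_1,k_1}$ without its last row, and let $\bC_{\ell,n}$ be $\bQ_{\ell_2,k_2}$ without its last column.

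In both cases $\bA_{n,k}$ is determined by $n$ and $k$, and $\bC_{\ell,n}$ is determined by $\ell$ and $n$. The deletions do not change the products, because the deleted row or column of $\bQ_{\ell_2,k_2}$ is zero. Thus \eqref{eq:univ} holds.
\end{proof}

The next lemma expands field elements economically in any given set of digits.

\begin{lem}\label{lem:digits}
Let $\{0,1\}\subseteq G\subseteq\F_q$. There are weights $u_1,\dots,u_m\in\F_q$, with $m\le\log q/\log|G|+\log\log q+2$, such that every element of $\F_q$ equals $\sum_iu_ig_i$ for some $g_1,\dots,g_m\in G$.
\end{lem}
\begin{proof}
Let $m_1=\lceil\log q/\log|G|\rceil$ and $S=|G|^{m_1}\ge q$. If $m_1$ weights are drawn uniformly, two distinct digit strings give the same sum with probability $1/q$. So for some choice of weights, at most $S+S^2/q\le2S^2/q$ ordered pairs of strings give equal sums. By the Cauchy--Schwarz inequality, at least $q/2$ elements are then represented.

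Let $X$ be the set of elements not yet represented. After we add a weight $u$, using only the digits $0$ and $1$ for it, the unrepresented elements lie in $X\cap(X+u)$. The average size of this set over $u$ is $|X|^2/q$. Thus one more weight can square the density of $X$. After $m_2=\lfloor\log\log q\rfloor+1$ such steps, the density is at most $2^{-2^{m_2}}<1/q$, so $X$ is empty.
\end{proof}

\begin{lem}\label{lem:lift}
For every $\nu$-universal network there is a $q_0$ such that, for every prime power $q\ge q_0$ and $B=1$, the network serves every $\bD\in\F_q^{L\times K}$ with one symbol per server.
\end{lem}
\begin{proof}
Apply \eqref{eq:univ} to a matrix of $v=LK$ commuting indeterminates, over the ring of integer polynomials in them. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. Choose an integer $H\ge2$ with two properties: all entries of the $\bA_{n,k}$ have degree at most $H$, and for every $n$ the norms in each row of $[\bA_{n,k}]_{k\in\cM_n}$ sum to at most $H$. Now substitute the entries of $\bD$ for the indeterminates. Then \eqref{eq:dec} holds over $\F_q$.

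\emph{Choice of digits.} For $j\ge0$ define
\[
G_j=\{p(\bD):\ \deg p\le jH,\ \|p\|\le H^j\}\subseteq\F_q ,
\]
where $p$ ranges over integer polynomials. Each $G_j$ contains $0$ and $1$. If all inputs $\mathbf g_k$ lie in $G_j^\nu$, then every $\mathbf y_n$ lies in $G_{j+1}^{\nu-1}$. Counting polynomials gives
\[
1\le\log|G_j|\le\Gamma_j:=(jH+1)^v\log(2H^j+1).
\]
Since $\Gamma_j$ grows polynomially in $j$, there is a least $j_0$ with $(1+\frac1{2\nu})^{j_0}>\Gamma_{j_0}$. Put $\Gamma=\Gamma_{j_0}$, which depends on neither $q$ nor $\bD$. Some $j<j_0$ must satisfy
\begin{equation}
\log|G_{j+1}|\le\Big(1+\frac1{2\nu}\Big)\log|G_j|,
\label{eq:slow}
\end{equation}
as otherwise $\log|G_{j_0}|>\Gamma$. Fix such a $j$ and write $G=G_j$.

\emph{Encoding.} Apply Lemma~\ref{lem:digits} to $G$ and append zero weights until their number is a multiple $\nu h$ of $\nu$. Then
\begin{equation}
\nu h\le\frac{\log q}{\log|G|}+\log\log q+\nu+1 .
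\label{eq:nuh}
\end{equation}
Group the weights into vectors $\mathbf u_1,\dots,\mathbf u_h\in\F_q^\nu$, and fix for each $f\in\F_q$ one expansion
\[
f=\sum_{i\in[h]}\mathbf u_i^\intercal\mathbf g_i(f),\qquad\mathbf g_i(f)\in G^\nu .
\]
Server $n$ forms $\mathbf y_{n,i}=\sum_{k\in\cM_n}\bA_{n,k}\,\mathbf g_i(f_k)$ for all $i\in[h]$. This list belongs to $G_{j+1}^{(\nu-1)h}$. By \eqref{eq:slow} and \eqref{eq:nuh},
\begin{align*}
(\nu-1)h\log|G_{j+1}|&\le\Big(1-\frac1{2\nu}\Big)\nu h\log|G|\\
&\le\Big(1-\frac1{2\nu}\Big)\log q\\
&\quad+\Gamma(\log\log q+\nu+1).
\end{align*}
Suppose that $\log q\ge36(\nu\Gamma)^2$. Then $\log\log q+\nu+1\le3\sqrt{\log q}$, and the last term is at most $(\log q)/(2\nu)$. The list therefore has at most $q$ possible values. The server sends it as one symbol, using a fixed injection into $\F_q$.

\emph{Decoding.} By \eqref{eq:dec}, user $\ell$ obtains $\sum_kd_{\ell,k}\,\mathbf g_i(f_k)$ for every $i$. Multiplying by $\mathbf u_i^\intercal$ and summing over $i$ gives $F_\ell$. Hence $\log q_0=36(\nu\Gamma)^2$ suffices.
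\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Pad $\bD$ with zero rows and columns, and cut it into blocks of size $\Delta^2\times M^2$. For each block use Lemma~\ref{lem:net} with $L_1=L_2=\Delta$ and $K_1=K_2=M$. This network has $2\Delta M$ servers, each with $M$ subfunctions and $\Delta$ users. Lemma~\ref{lem:lift} serves the block with one symbol per server, and each user adds the results of its blocks. This gives \eqref{eq:ach}.

For one block we have $\nu=2^{\Delta M}$ and $v=(\Delta M)^2$, and we may take $H=\Delta M^2+1$. Since $(1+\frac1{2\nu})^{2\nu}\ge2$ and $\log\Gamma_j=O(v\log(jH))$ for $j\ge1$, we get $j_0\le\nu^{O(1)}$. Thus $\log\Gamma=O((\Delta M)^3)$, which gives the stated threshold.
\end{proof}

\begin{example}
Let $K=L=100$ and $\Delta=M=10$. Arrange the users in one $10\times10$ grid and the subfunctions in another. Each of the $100$ type~I servers computes a row of subfunctions and reaches a column of users. Each of the $100$ type~II servers computes a column of subfunctions and reaches a row of users. For large $q$ these $200$ servers meet every demand with one symbol each. By \eqref{eq:lin}, scalar linear schemes need at least $527$ symbols. Theorem~\ref{thm:conv} will show that no scheme can use fewer than $169$.
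\end{example}

\begin{rem}
Nonlinearity enters only in Lemma~\ref{lem:lift}, where a symbol is expanded into digits and digits are packed into a symbol. If the outputs are already packets and $2^{\Delta M}\mid B$, then Lemma~\ref{lem:net} alone attains \eqref{eq:ach} with linear operations on the packets. This holds over every field, including $\F_2$ and $\mathbb R$.
\end{rem}

\begin{cor}\label{cor:circ}
Let $n\ge2$, $s=\lceil\sqrt n\rceil$ and $q\ge\max(q_0(s,s),n)$. Every linear map on $\F_q^n$ has a depth-two circuit with at most $4s^3$ wires, whose gates are arbitrary $\F_q$-valued functions and whose graph does not depend on the map. With $\F_q$-linear gates, all but a fraction $q^{-n^2/3}$ of these maps need more than $n^2/6$ wires in depth two.
\end{cor}
\begin{proof}
Theorem~\ref{thm:ach} gives $2s^2$ middle gates with at most $2s$ wires each. A linear circuit with at most $w=\lfloor n^2/6\rfloor$ wires can be taken to have $w$ middle gates. Each wire has at most $2nw+n^2\le n^3$ positions and $q$ coefficients. These circuits thus compute at most $(n^3q)^w\le q^{2n^2/3}$ of the $q^{n^2}$ maps.
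\end{proof}

Theorem~\ref{thm:ach} is efficient when $M^2\le K$ and $\Delta^2\le L$. Applying \eqref{eq:key} recursively allows one of $M$ and $\Delta$ to be larger.

\begin{thm}\label{thm:shape}
Let $\kappa,\lambda,a,b$ be positive integers with $\kappa^a\le M$ and $\lambda^b\le\Delta$. For every prime power $q$ above a threshold that depends only on $\kappa,\lambda,a,b$, the rate
\begin{equation}
(a+b)\,\lambda^a\kappa^b\left\lceil\frac L{\lambda^{a+b}}\right\rceil\left\lceil\frac K{\kappa^{a+b}}\right\rceil
\label{eq:shape}
\end{equation}
is achievable with a demand-agnostic network.
\end{thm}
\begin{proof}
We construct a universal network for $\lambda^{a+b}$ users and $\kappa^{a+b}$ subfunctions in which every server has exactly $\kappa^a$ subfunctions and $\lambda^b$ users, and every pair is covered at most $a+b$ times. Such a network has at most $(a+b)\lambda^a\kappa^b$ servers. Lemma~\ref{lem:lift}, applied block by block, then gives \eqref{eq:shape}.

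We use induction on $a+b$. The case $a=b$ is Lemma~\ref{lem:net}. Exchanging users and subfunctions preserves universality, as is seen by transposing \eqref{eq:univ} over the opposite ring. So we may assume that $a>b$.

Set $(L_1,K_1)=(\lambda^b,\kappa^b)$ and $(L_2,K_2)=(\lambda^a,\kappa^a)$. The induction hypothesis for $(a-b,b)$ gives a $\nu'$-universal network $(\cM'_n,\cU'_n)_n$ on $L_2$ users and $K_2$ subfunctions. Keep the type~I servers of Lemma~\ref{lem:net}. Replace the type~II servers by servers $(\ell_1,n)$ with
\[
\cM=[K_1]\times\cM'_n,\qquad\cU=\{\ell_1\}\times\cU'_n .
\]
All servers have the required sizes, and every pair is covered at most $1+a\le a+b$ times.

Let $\nu=2^{L_2K_2}$. Apply the universality of the smaller network to the matrix $[\bQ_{\ell_2,k_2}]$ over the ring $\cR^{\nu\times\nu}$. This gives
\[
\sum_{n\text{ covers }(\ell_2,k_2)}\bC'_{\ell_2,n}\bA'_{n,k_2}=\bI_{\nu'}\otimes\bQ_{\ell_2,k_2}.
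\]
Server $(\ell_1,n)$ uses the encoder $\bA'_{n,k_2}(\bI_{\nu'}\otimes\bP_{\ell_1,k_1})$ and the decoder $\bC'_{\ell_2,n}$. Each type~I server uses $\nu'$ parallel copies of its matrices from Lemma~\ref{lem:net}. By \eqref{eq:key}, the contributions to $(\ell,k)$ sum to $d_{\ell,k}\bI_{\nu\nu'}$. The inner dimensions are $(\nu'-1)\nu$ and $\nu'(\nu-1)$, and both are at most $\nu\nu'-1$. After padding with zeros, the network is $\nu\nu'$-universal.
\end{proof}

The threshold $q_0$ is very large. A different scheme retains almost all of the gain with symbols of polynomial length.

\begin{thm}\label{thm:poly}
For every $\epsilon\in(0,1]$ there is a constant $c$ with the following property. If $\Delta M\ge2$, $K\ge M^c$, and $q$ is a prime with $\log q\ge(\Delta M)^c$, then a rate of at most
\[
c\,\frac{LK}{(\Delta M)^{1-\epsilon}}
\]
is achievable with a demand-agnostic network.
\end{thm}
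\begin{proof}
Put $s=\Delta M$ and
\[
h=\lceil\epsilon\log s\rceil,\qquad\sigma=\lceil2^{4+4/\epsilon}\rceil,\qquad t=\lceil8/\epsilon\rceil .
\]

\emph{A labelled array.} Choose words $w_1,\dots,w_M\in[\sigma]^h$ so that any two agree in at most $h/4$ positions. A greedy choice succeeds, since each word excludes at most $2^h\sigma^{3h/4}$ words and $\sigma^{h/4}\ge2^hM$.

Let $\Omega$ be the set of binary $h\times\sigma$ arrays. For $\omega\in\Omega$ and $j\in[M]$, let $\omega[j]\in\{0,1\}^h$ list the entries of $\omega$ at the positions $(i,w_j(i))$, $i\in[h]$. Let $\omega^{-j}$ be $\omega$ with these entries set to zero. Give the pair $(\omega,j)$ the label $(\omega^{-j},\omega[j])$. There are at most $2^h|\Omega|$ labels. Let $\Omega_j$ be the set of arrays for which $\omega[j]$ has at most $h/4$ ones. By Hoeffding's inequality, $|\Omega_j|\le e^{-h/8}|\Omega|$.

If distinct pairs $(\omega,j)$ and $(\omega',j')$ share a label, then
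\begin{equation}
j\ne j'\quad\text{and}\quad\omega\in\Omega_{j'} .
\label{eq:label}
\end{equation}
Indeed, the label and $j$ determine $\omega$, so $j\neq j'$. Also, $\omega^{-j}=(\omega')^{-j'}$ forces $\omega$ to vanish at $(i,w_{j'}(i))$ whenever $w_{j'}(i)\ne w_j(i)$.

\emph{Residues.} Consider a block of $\Delta$ users and $M^{t+1}$ subfunctions, indexed by $k=(k_0,\dots,k_t)\in[M]^{t+1}$. Let $\nu=|\Omega|^t\le s^{2\sigma t}$ and $Y=\nu!\,\lceil q^{3/\nu}\rceil$. The integers $1+iY$, $i\in[\nu]$, are pairwise coprime, because a prime dividing two of them would be less than $\nu$ and would thus divide $Y$. Denote them by $m_{\bom}$, where $\bom=(\omega_1,\dots,\omega_t)\in\Omega^t$. For $c$ large enough in terms of $\epsilon$, we have $q\ge M^{t+1}$ and $\log q\ge\nu\log(4M\nu\cdot\nu!)$. Hence
\begin{equation}
\prod_{\bom}m_{\bom}>q^3\ge M^{t+1}q^2,\qquad M\max_{\bom}m_{\bom}\le q^{4/\nu}.
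\label{eq:mod}
\end{equation}
View $f_k$ and $d_{\ell,k}$ as integers in $[0,q)$, and let $g_k(\bom)\in[0,m_{\bom})$ be the residue of $f_k$ modulo $m_{\bom}$. By \eqref{eq:mod} and the Chinese remainder theorem, it suffices that user $\ell$ learn
\[
\Phi_{\ell,\bom}=\sum_kd_{\ell,k}\,g_k(\bom)
\]
modulo $m_{\bom}$, for every $\bom$.

\emph{Transmissions.} A line in direction $i$ is a set of $M$ indices $k$ that agree outside coordinate $i$. We use one server for each line in each direction $0,\dots,t$, connected to all $\Delta$ users.

Let $i\in[t]$. For every value of $(\omega_{i'})_{i'\ne i}$ and every label, the server of a line in direction $i$ sends the integer sum of the $g_k(\bom)$ over all pairs $(\omega_i,k_i)$ with that label. There are at most $2^h\nu$ sums, each with at most $M$ terms. By \eqref{eq:mod} they fit in $4\cdot2^h$ symbols.

Fix $\ell$ and $\bom$. We claim that, for $i=0,\dots,t$, the linear form $\Phi_{\ell,\bom}$ is an integer combination of the sums from directions $1,\dots,i$, plus a remainder. The remainder is an integer combination of residues $g_k(\bom')$ with
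\[
\omega_{i'}\in\Omega_{k_{i'}}\ \ (1\le i'\le i),\qquad\omega'_{i'}=\omega_{i'}\ \ (i'>i).
\]
This is clear for $i=0$. To pass from $i-1$ to $i$, take a residue $g_k(\bom')$ in the remainder, so that $\omega'_i=\omega_i$. Replace it by the direction-$i$ sum that contains it, minus the other terms of that sum. Each other term $g_{k''}(\bom'')$ differs from it only in coordinate $i$ of its two indices, and $\omega_i\in\Omega_{k''_i}$ by \eqref{eq:label}. This proves the claim.

For $i=t$, a subfunction $k$ appears in the remainder only if $\bom\in\Omega_{k_1}\times\dots\times\Omega_{k_t}$. The server of the direction-$0$ line given by $(k_1,\dots,k_t)$ treats every user $\ell$ and every $\bom$ in this product. It sends the part of the remainder that involves its own subfunctions, reduced modulo $m_{\bom}$. These are at most $\Delta e^{-ht/8}\nu\le\nu$ residues, which fit in four symbols. Every user can now decode.

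A block costs at most $4(t2^h+1)M^t$ symbols, and $2^h\le2s^\epsilon$. For $c\ge t+1$, at most $4LK/(\Delta M^{t+1})$ blocks cover $\bD$. The rate is therefore at most $48t\,LK/s^{1-\epsilon}$, and we take $c\ge48t$.
\end{proof}

\section{Converse}
We now show that the factor two in \eqref{eq:ach} is necessary for large $\Delta$ and $M$. The argument places no restriction on encoders or decoders. It shows that only a few of the pairs covered by a server can rely on that server alone.

\begin{thm}\label{thm:conv}
Let $B\ge1$ and $\mu=\min(\Delta,M)$.
\begin{enumerate}
\item[(i)] If $q>(LK)^{\mu}$, then
\begin{equation}
R^*\ge\frac{2LK}{\Delta M+\Delta+M-1}.
\label{eq:conv1}
\end{equation}
\item[(ii)] If $q\ge K+L$, there is a demand matrix with the following property. Suppose that each server sends at most $T\ge1$ messages and that, for independent uniform outputs, all users decode correctly together with probability greater than $1/q$. Then the number of servers satisfies
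\begin{equation}
N\ge\frac{2LK}{\Delta M\big(1+T/\Delta+2M^{-1/(T+1)}\big)}.
\label{eq:conv2}
\end{equation}
Moreover, $R^*\ge\max\big(\min(K,L),\,LK/(\Delta M)\big)$.
\item[(iii)] For a demand-agnostic network that serves all demand matrices in the respective sense, \eqref{eq:conv1} and \eqref{eq:conv2} hold for every $q$.
\end{enumerate}
\end{thm}
\begin{proof}
Call a pair $(\ell,k)$ \emph{private} to server $n$ if $n$ is the only server that covers it, and let $\cP_n$ be the set of these pairs. If $d_{\ell,k}\ne0$ and $(\ell,k)$ is not covered, then user $\ell$ receives nothing that depends on $f_k$. It then succeeds with probability at most $q^{-B}$. So when $\bD$ has no zero entry, every pair is covered in both (i) and (ii). Every pair that is not private is then covered at least twice, which gives
\begin{equation}
2LK\le\sum_{n\in[N]}\big(\Delta M+|\cP_n|\big).
\label{eq:count}
\end{equation}

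(i) We may assume that each server $n$ sends one message $x_n$. View $\cP_n$ as a bipartite graph on $\cU_n$ and $\cM_n$. A cycle consists of pairs $(\ell_i,k_i)$ and $(\ell_i,k_{i+1})$, $i\in[j]$, where $2\le j\le\mu$ and $k_{j+1}=k_1$. We claim that every cycle in $\cP_n$ satisfies
\begin{equation}
\prod_{i\in[j]}d_{\ell_i,k_{i+1}}=\prod_{i\in[j]}d_{\ell_i,k_i}.
\label{eq:bal}
\end{equation}
Suppose that it does not. Then for each $i$, the coefficients $d_{\ell_i,k_i}$ and $d_{\ell_i,k_{i+1}}$ are not both zero.

Fix all outputs except $f_{k_i}$ and $f_{k_{i+1}}$. Since both pairs are private, $x_n$ is the only message received by user $\ell_i$ that can still vary. Hence $F_{\ell_i}$ is a function of $x_n$. Now $F_{\ell_i}$ takes all $q^B$ values and $x_n$ takes at most $q^B$ values, so $x_n$ is also a function of $F_{\ell_i}$.

Let $\mathcal V$ be the set of $\mathbf v\in\F_q^K$ such that replacing $(f_k)_k$ by $(f_k+v_kz)_k$ never changes $x_n$, for any $z\in\F_q^B$. This is a subspace. With $\mathbf e_k$ denoting the unit vectors, we have just shown that it contains
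\[
d_{\ell_i,k_{i+1}}\mathbf e_{k_i}-d_{\ell_i,k_i}\mathbf e_{k_{i+1}},\qquad i\in[j].
\]
On the coordinates $k_1,\dots,k_j$, the determinant of these vectors is the difference of the two sides of \eqref{eq:bal}, which is nonzero. Thus $\mathbf e_{k_1},\dots,\mathbf e_{k_j}\in\mathcal V$, and $x_n$ depends on none of $f_{k_1},\dots,f_{k_j}$. User $\ell_1$ therefore cannot decode. This proves the claim.

Draw the entries of $\bD$ independently and uniformly from $\F_q\setminus\{0\}$. A given cycle satisfies \eqref{eq:bal} with probability $1/(q-1)$. The complete bipartite graph on $[L]$ and $[K]$ has at most $\sum_{j=2}^{\mu}(LK)^j/(2j)<(LK)^\mu$ cycles of the relevant lengths. So for $q>(LK)^\mu$ there is a $\bD$ for which none of them satisfies \eqref{eq:bal}. For this matrix every $\cP_n$ is a forest, and $|\cP_n|\le\Delta+M-1$. Substituting in \eqref{eq:count} gives \eqref{eq:conv1}.

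(ii) Take the Cauchy matrix $d_{\ell,k}=1/(\alpha_\ell-\beta_k)$, formed from $L+K$ distinct field elements. All its square submatrices are invertible.

Suppose that $\cP_n$ contains $\mathcal X\times\mathcal Y$ with $|\mathcal X|=|\mathcal Y|=T+1$, and condition on the outputs outside $\mathcal Y$. The estimates of the users in $\mathcal X$ then depend only on the messages of server $n$, so they take at most $q^{TB}$ joint values. Their demands are uniform on $q^{(T+1)B}$ joint values. The success probability is at most $q^{-B}\le1/q$, a contradiction.

We bound $|\cP_n|$ by the argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. Let $\rho_k$ be the degree of $k\in\cM_n$ in $\cP_n$. Any $T+1$ users have at most $T$ common neighbours, so $\sum_k\binom{\rho_k}{T+1}\le T\binom{\Delta}{T+1}$. Hence $\sum_k(\rho_k-T)_+^{T+1}\le T\Delta^{T+1}$. H\"older's inequality and $T^{1/(T+1)}<2$ give
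\[
|\cP_n|\le TM+2\Delta M^{T/(T+1)} .
\]
Substituting in \eqref{eq:count} gives \eqref{eq:conv2}.

Finally, all $LK$ pairs are covered, so $R^*\ge LK/(\Delta M)$. The messages determine the demands and $\bD$ has rank $\min(K,L)$, so $R^*\ge\min(K,L)$.

(iii) The all-ones matrix shows that every pair is covered, so \eqref{eq:count} holds. The sets $\cP_n$ do not depend on $\bD$. A cycle in $\cP_n$ would violate \eqref{eq:bal} for the matrix with $d_{\ell_i,k_i}=1$, $i\in[j]$, and zeros elsewhere. A set $\mathcal X\times\mathcal Y\subseteq\cP_n$ as in (ii) is excluded by any matrix that is the identity on it. The bounds on $|\cP_n|$ follow as before.
\end{proof}

\begin{thm}[Optimality gap]\label{thm:gap}
The following hold for every $B\ge1$.
\begin{enumerate}
\item[(i)] If $\Delta^2\mid L$, $M^2\mid K$, $q\ge q_0(\Delta,M)$ and $q>(LK)^{\min(\Delta,M)}$, then $R_{\rm ach}=2LK/(\Delta M)$ and
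\[
1\le\frac{R_{\rm ach}}{R^*}\le1+\frac1\Delta+\frac1M .
\]
\item[(ii)] Let $\Delta,M\to\infty$, let each of $L/\Delta^2$ and $K/M^2$ be an integer or tend to infinity, and let $q\ge\max(q_0(\Delta,M),K+L)$. Then
\[
R^*=(2+o(1))\,\frac{LK}{\Delta M}.
\]
For every fixed $T$, the least number of servers that send at most $T$ messages each has the same asymptotic value.
\item[(iii)] Let $K=L$, $\Delta,M\ge2$ and $R_0=\max\big(K,K^2/(\Delta M)\big)$. For all sufficiently large $q$,
\[
R_0\le R^*\le16\log(\Delta M)\,R_0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from \eqref{eq:ach} and \eqref{eq:conv1}. Part (ii) follows from \eqref{eq:ach} and \eqref{eq:conv2}, with $T=1$ for the rate.

The lower bound in (iii) is in Theorem~\ref{thm:conv}(ii). If $K<4$, uncoded transmission at rate $K^2$ gives the upper bound. Otherwise choose $a,b\ge1$ with $2^a\le M$, $2^b\le\Delta$ and $2^{a+b}\le K$, so that $a+b$ is as large as possible. Then $2^{a+b}>\min(K/2,\Delta M/4)$. Theorem~\ref{thm:shape} with $\kappa=\lambda=2$ gives
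\[
R^*\le\frac{4(a+b)K^2}{2^{a+b}}\le16\log(\Delta M)\,R_0 .\qedhere
\]
\end{proof}

\begin{rem}
For $T=1$, the proof of \eqref{eq:conv2} uses only that the entries and the $2\times2$ minors of $\bD$ are nonzero. The rank-two matrix $[\alpha_\ell-\beta_k]$ has this property. In the regime of Theorem~\ref{thm:gap}(ii), no demand matrix is therefore asymptotically harder than one of rank two.
\end{rem}

\begin{rem}
We have not determined the exact rate for fixed $\Delta$ and $M$, nor its leading constant when $M^2>K$ or $\Delta^2>L$, nor the rate for $B=1$ over small fields. As in~\cite{NPME2}, every message is charged one full unit. If shorter messages are charged only for their length, Theorem~\ref{thm:conv} still bounds the number of servers, but its factor two does not apply to the total traffic.
\end{rem}

\begin{thebibliography}{99}
\bibitem{NPME2} K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia, ``Fundamental limits of multi-user distributed computing of linearly separable functions,'' arXiv:2601.10603, 2026.
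\bibitem{NPME} K.~K.~K. Namboodiri, E.~Peter, D.~Malak, and P.~Elia, ``Fundamental limits of distributed computing for linearly separable functions,'' arXiv:2509.23447, 2025.
\bibitem{KhE2} A.~Khalesi and P.~Elia, ``Multi-user linearly-separable distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{KhE} A.~Khalesi and P.~Elia, ``Tessellated distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, 2025.
\bibitem{WSJC} K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Distributed linearly separable computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{XuGe} M.~Xu and G.~Ge, ``Linear network codes for vector-linear network function computation over three-layer networks,'' arXiv:2608.01566, 2026.
\bibitem{Sun} H.~Sun, ``Capacity of generic symmetric distributed linear computation: The geometry of relations,'' arXiv:2611.09636, 2026.
\bibitem{DFZ} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
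\bibitem{LuS} E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{JuS} S.~Jukna and G.~Schnitger, ``Min-rank conjecture for log-depth circuits,'' \emph{J. Comput. Syst. Sci.}, vol.~77, 2011.
\bibitem{Ko} Y.~K. Ko, ``Lower bounds for linear operators,'' arXiv:2509.02730, 2025.
\bibitem{NLG} ``Nonlinear gates help compute linear Boolean maps,'' arXiv:2612.48834.
\bibitem{JW} P.~Jordan and E.~Wigner, ``\"Uber das Paulische \"Aquivalenzverbot,'' \emph{Z. Phys.}, vol.~47, 1928.
\bibitem{BEH} R.-O. Buchweitz, D.~Eisenbud, and J.~Herzog, ``Cohen--Macaulay modules on quadrics,'' in \emph{Lecture Notes in Math.}, vol.~1273, Springer, 1987.
\bibitem{TiZ} J.-P. Tillich and G.~Z\'emor, ``Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
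\bibitem{AARV} B.~Applebaum, B.~Arkis, P.~Raykov, and P.~N. Vasudevan, ``Conditional disclosure of secrets: Amplification, closure, amortization, lower-bounds, and separations,'' in \emph{Proc. CRYPTO}, 2017.
\bibitem{CaJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{MGMK} A.~S. Motahari, S.~Oveis-Gharan, M.~A. Maddah-Ali, and A.~K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{MaN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. ACM STOC}, 2012.
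\bibitem{STD} K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{NiW} N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol.~49, 1994.
\bibitem{KeU} K.~S. Kedlaya and C.~Umans, ``Fast polynomial factorization and modular composition,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{KST} T.~K\H{o}v\'ari, V.~T. S\'os, and P.~Tur\'an, ``On a problem of K.~Zarankiewicz,'' \emph{Colloq. Math.}, vol.~3, 1954.
\end{thebibliography}
\end{document}
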